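# Unbounded perturbation resilience of a viscosity algorithm with rollback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of fixed points of a nonexpansive mapping when an unknown subset of its evaluations is perturbed by arbitrary amounts. Suppose that a fixed point lies within distance $R$ of the starting point, and that at most $L$ of $N\ge 2L$ evaluations are wrong, the others being exact. In an infinite-dimensional Hilbert space, the smallest expected residual that a deterministic or randomized method can guarantee is exactly $2R/(N-2L+1)$. This value is attained by Halpern's iteration with one added test, whose failure undoes a step. For $N>2L$, a bound of the same order holds in every normed space.

In a Hilbert space we also construct a modified viscosity algorithm that converges strongly to the usual viscosity limit when the errors are arbitrary on a set of upper density less than $1/2$ and are bounded elsewhere by a prescribed null sequence. No deterministic method tolerates density $1/2$, or all null sequences at once.

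**Keywords:** perturbation resilience; the viscosity algorithm; Halpern iteration; faulty evaluations; oracle complexity

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $X$ is a real normed space. A self-mapping $T$ of either space is nonexpansive if
$$\|Tx-Ty\|\le\|x-y\|\quad\text{for all }x,y.$$
Its fixed point set $Fix(T)$ is always supposed to be nonempty, and $\|x-Tx\|$ is called the residual of $x$. The letter $f$ denotes a self-mapping of $H$ with Lipschitz constant $\rho<1$.

The viscosity algorithm of Moudafi [1] is
$$x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)Tx^k. \tag{1}$$
For a constant mapping $f\equiv u$ it is Halpern's iteration [2]. Under standard conditions on $\{\alpha_k\}$ (see Xu [3]), it converges strongly to the unique $x^*\in Fix(T)$ with
$$\langle x^*-f(x^*),x-x^*\rangle\ge0,\quad\forall x\in Fix(T). \tag{2}$$

The superiorization methodology [4, 5] raised the question of which perturbations such an iteration can absorb. Dong, Zhao and He gave the following answer for the variant of (1) due to Yang and He [6].

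**Theorem 1.1** ([7], Theorem 3.1) *Let $T:H\to H$ be nonexpansive and put $T_kx=T(\alpha_kf(x)+(1-\alpha_k)x)$. Suppose that $\{\alpha_k\}\subset(0,1)$ tends to zero, that $\sum\alpha_k=\infty$, and that $\sum|\alpha_{k+1}-\alpha_k|<\infty$ or $\alpha_k/\alpha_{k+1}\to1$. If $\{v^k\}$ is bounded, $0\le\beta_k\le\alpha_k$ and $\sum\beta_k<\infty$, then the iterates*
$$y^{k+1}=T_k(y^k+\beta_kv^k) \tag{3}$$
*converge strongly to $x^*$.*

The speed of the unperturbed iteration has since been determined. Sabach and Shtern [8] obtained residuals of order $1/N$. For $f\equiv u=x^0$ and $\alpha_k=1/(k+2)$ in a Hilbert space, Lieder [9] and Kim [10] proved that
$$\|x^N-Tx^N\|\le\frac{2R}{N+1},\qquad R=\operatorname{dist}(u,Fix(T)). \tag{4}$$
Park and Ryu [11] showed that in high dimension no deterministic method has a better guarantee.

Inexact evaluations have also been studied quantitatively. Bravo, Cominetti and Pavez-Signé [12] treated the Krasnosel'skii–Mann iteration, and Dumitru and Leuştean [13] treated a viscosity-type iteration. Lee [14] showed that errors of size $\delta$ add only $O(\delta\log N)$ to the residual of the dual Halpern iteration. Relative errors are considered in [15], and unbiased errors of bounded variance in [16]. All these bounds deteriorate with the size of the errors, so they give no guarantee if even one evaluation can be arbitrary. Closest to our setting, Stoyanov and Webster [17] protected the iteration of a contraction against random hardware faults by comparing the length of each step with that of the preceding one.

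Our purpose is to remove both the boundedness and the summability required in Theorem 1.1, and to determine the cost of doing so. The obvious defence against $L$ arbitrary errors is to repeat each evaluation $2L+1$ times and take the majority. This multiplies the cost by $2L+1$, and leaves only a bounded number of steps when $L$ is proportional to $N$. We show that the true cost is additive.

- In an infinite-dimensional Hilbert space, if at most $L$ of $N\ge2L$ evaluations are wrong and the others are exact, the best possible guarantee is (4) with $N$ replaced by $N-2L$ (Theorems 3.1 and 3.2). Thus each arbitrary error costs exactly two evaluations.
- In every normed space, the residual $24R/(N-2L)$ can be guaranteed when $N>2L$. Small errors in the remaining evaluations contribute an explicit extra term (Theorem 4.1).
- In a Hilbert space, strong convergence to $x^*$ can be kept under arbitrary errors of upper density below $1/2$, if the other errors are bounded by a prescribed null sequence. If that sequence is $o(k^{-2})$ and a bound $\eta<1/2$ on the density is known, the residual after $k$ evaluations is $o(1/k)$ (Corollary 5.1).

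Several ingredients are known. Computation with a bounded number of false answers goes back to the Rényi–Ulam game (see [18]). Undoing a step after an inconsistency is used in noisy search [19] and interactive coding [20]. Cancelling two conflicting answers is the device of Boyer and Moore [21]. These devices combine with Halpern's iteration without loss because the proof of (4) compares only consecutive values, and needs only the last of them to be correct.

We need one classical fact. For a nonexpansive $T:H\to H$ and $\lambda>0$, the resolvent $J_\lambda=(I+\lambda(I-T))^{-1}$ is defined on all of $H$ and is nonexpansive.

**Lemma 1.1** (Browder [22]) *For every $u\in H$, $J_\lambda u$ converges strongly to the metric projection $P_{Fix(T)}u$ as $\lambda\to\infty$.*

Since (2) says that $x^*=P_{Fix(T)}f(x^*)$, we have in particular $J_\lambda f(x^*)\to x^*$.

## 2 The perturbation model

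A *method* knows $T$ only through evaluations. It chooses points $w^1,w^2,\dots$, each of which may depend on the earlier answers, and it receives
$$a^k=Tw^k+e^k. \tag{5}$$
A randomized method may also depend, measurably, on a random seed. The errors $e^k$ may depend on everything that has happened so far.

An evaluation is called *$\delta$-faulty* if $\|e^k\|>\delta$, and *faulty* if $e^k\ne0$. The method is not told which evaluations are faulty.

A perturbation of the argument, $a^k=T(w^k+v^k)$, is a special case of (5) with $\|e^k\|\le\|v^k\|$. In particular, (3) fits this model with summable errors. Our positive results hold for (5), and our lower bounds already hold for perturbations of the argument.

Fix a starting point $u\in H$ and $R>0$. For a finite number of evaluations, the quantity of interest is
$$\mathcal E(N,L,R)=\inf\,\sup\,\mathbb E\|x-Tx\|.$$
The infimum is over all randomized methods that make $N$ evaluations and return a point $x$. The supremum is over all nonexpansive $T:H\to H$ with $\operatorname{dist}(u,Fix(T))\le R$ and all ways of answering with at most $L$ faulty evaluations.

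For infinite runs we use the following notion.

**Definition 2.1** Let $\{\delta_k\}$ be a nonincreasing sequence of nonnegative numbers tending to zero. The *fault density* of $\{e^k\}$ relative to $\{\delta_k\}$ is
$$\limsup_{N\to\infty}\frac1N\,\#\{k\le N:\|e^k\|>\delta_k\}.$$

For example, take $\delta_k=1/\log(k+1)$. If $\sum\|e^k\|^p<\infty$ for some $0<p<\infty$, then the set above has $O(\log^p(N+1))$ elements, and the fault density is zero. If arbitrary vectors are added to these errors on a set of upper density $\eta$, the fault density is at most $\eta$.

## 3 The rollback algorithm and its optimality

In this section the contraction is constant. The algorithm keeps a list of points and reported values, and changes this list only at its end.

**Algorithm 3.1** (Halpern's iteration with rollback)

(0) *Initialization:* Choose $u\in X$, positive integers $N,n,m$, a tolerance $\delta\ge0$ and $\alpha_1,\dots,\alpha_n\in(0,1)$. Begin with an empty list.

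(1) *Iterative step:* Let the current list be $(s^0,b^0),\dots,(s^{h-1},b^{h-1})$, where $h\ge0$. Put
$$s^h=\begin{cases}u,&h=0,\\ \alpha_hu+(1-\alpha_h)b^{h-1},&1\le h\le n-1,\\ s^{n-1},&h\ge n.\end{cases}$$

- (1.1) *Inner loop:* Begin with an empty pool and evaluate $T$ at $s^h$ repeatedly. If an answer is at distance more than $2\delta$ from some member of the pool, discard the answer and one such member. Otherwise add the answer to the pool.
- (1.2) When the pool has $m$ members, counted with multiplicity, end the inner loop and let $b$ be one of them.
- (1.3) *Test:* If $h=0$ or
$$\|b-b^{h-1}\|\le\|s^h-s^{h-1}\|+6\delta, \tag{6}$$
append $(s^h,b)$ to the list. Otherwise discard $b$ and delete the last pair of the list. Return to step (1).

(2) *Output:* Stop when the $N$th evaluation has been processed, abandoning any unfinished inner loop. If the list has at least $n$ pairs, return $\hat x=\alpha_nu+(1-\alpha_n)b^{n-1}$. Otherwise return $\hat x=u$.

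For $m=1$ and $\delta=0$, the inner loop is a single evaluation, and (6) checks nonexpansiveness for two consecutive entries.

**Lemma 3.1** *Let $T:X\to X$ be nonexpansive. Suppose that at most $L$ evaluations in Algorithm 3.1 are $\delta$-faulty and that $N-2L\ge nm$. Then there are vectors $x^k,y^k$ $(0\le k\le n)$ and numbers $\tau_1,\dots,\tau_n\ge0$ with*
$$x^0=u,\qquad x^n=\hat x,\qquad y^n=T\hat x,\qquad \sum_{k=1}^n\tau_k\le\tau:=\frac{6\delta N}{m},$$
*such that, for $1\le k\le n$,*
$$x^k=\alpha_ku+(1-\alpha_k)y^{k-1},\qquad \|y^k-y^{k-1}\|\le\|x^k-x^{k-1}\|+\tau_k. \tag{7}$$

*Proof* Give each $\delta$-faulty evaluation the score $-1$ and each other evaluation the score $+1$. The total score is at least $N-2L\ge nm$. Two answers discarded together in step (1.1) cannot both lie within $\delta$ of $Ts^h$, so their scores add up to at most zero.

Call a completed inner loop, and its result $b$, *good* if its final pool contains an answer of score $+1$, and *bad* otherwise. The members of a pool are within $2\delta$ of each other, so a good result satisfies
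$$\|b-Ts^h\|\le3\delta. \tag{8}$$
A good loop has total score at most $m$, a bad loop at most $-m$, and an unfinished loop at most $m-1$. If there are $G$ good and $B$ bad loops, then $nm\le m(G-B)+m-1$. Hence $G-B\ge n$.

By (8) and nonexpansiveness, (6) holds whenever $b$ and $b^{h-1}$ are both good. Each failed test therefore removes two results, at least one of them bad. So at most $B$ good results are ever removed, and the final list contains at least $n$ good results. One of them has an index $j\ge n-1$. Also $j+1\le N/m$, because every result uses at least $m$ evaluations.

Since the list changes only at its end, every entry of the final list was generated from the entries that still precede it, and consecutive entries satisfy (6). Moreover $s^{n-1}=\dots=s^j$. From (6) and (8) we get
$$\|b^{n-1}-Ts^{n-1}\|\le6\delta(j-n+1)+3\delta\le6\delta(j-n+2)=:\tau_n.$$
Put $(x^k,y^k)=(s^k,b^k)$ for $k<n$, put $\tau_k=6\delta$ for $1\le k<n$, and put $(x^n,y^n)=(\hat x,T\hat x)$. Then (7) holds for $k<n$. It holds for $k=n$ because
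$$\|T\hat x-b^{n-1}\|\le\|\hat x-s^{n-1}\|+\|Ts^{n-1}-b^{n-1}\|.$$
Finally, $\sum\tau_k=6\delta(j+1)\le\tau$. □

The lemma does not say that $y^k$ is close to $Tx^k$ for all $k$. Many false values may stay in the list undetected. The next theorem shows that they do no harm.

**Theorem 3.1** *Let $T:H\to H$ be nonexpansive. Run Algorithm 3.1 with $m=1$, $\delta=0$ and $\alpha_k=1/(k+1)$. If at most $L$ evaluations are faulty and $N\ge n+2L$, then*
$$\|\hat x-T\hat x\|\le\frac{2\operatorname{dist}(u,Fix(T))}{n+1}.$$

*Proof* Translate so that $u=0$, and take the vectors of Lemma 3.1, for which $\tau=0$. We use the potential known from the unperturbed analysis [9, 11, 23]:
$$g^k=x^k-y^k,\qquad V_k=k(k+1)\|g^k\|^2+2(k+1)\langle g^k,x^k\rangle.$$
From $x^{k+1}=\frac{k+1}{k+2}(x^k-g^k)$ we have
$$x^{k+1}-x^k=-\frac{x^{k+1}}{k+1}-g^k=-\frac{x^k}{k+2}-\frac{k+1}{k+2}g^k.$$
Use the first expression in the inner product with $g^{k+1}$ and the second in the inner product with $g^k$. This gives
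$$\begin{aligned}
\|y^{k+1}-y^k\|^2-\|x^{k+1}-x^k\|^2
&=\|g^{k+1}-g^k\|^2-2\langle g^{k+1}-g^k,x^{k+1}-x^k\rangle\\
&=\|g^{k+1}\|^2+\frac{2\langle g^{k+1},x^{k+1}\rangle}{k+1}-\frac{k\|g^k\|^2+2\langle g^k,x^k\rangle}{k+2}\\
&=\frac{V_{k+1}-V_k}{(k+1)(k+2)}.
\end{aligned}$$
By (7), $V_n\le V_0=0$, that is, $n\|g^n\|^2+2\langle g^n,x^n\rangle\le0$.

Let $p\in Fix(T)$. Since $y^n=Tx^n$, we have $\|y^n-p\|\le\|x^n-p\|$, which is equivalent to $\|g^n\|^2\le2\langle g^n,x^n-p\rangle$. Adding the two inequalities, we obtain
$$(n+1)\|g^n\|^2\le-2\langle g^n,p\rangle\le2\|g^n\|\,\|p\|.$$
Taking the infimum over $p$ completes the proof. □

The iterative step in Theorem 3.1 uses neither $N$, $L$ nor $R$. The guarantee holds at any moment at which the correct evaluations outnumber the faulty ones by at least $n$. We now show that no method does better.

**Theorem 3.2** *Let $H$ be infinite-dimensional. For all integers $N,L\ge0$ and all $R>0$,*
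$$\mathcal E(N,L,R)=\frac{2R}{\max\{N-2L,0\}+1}.$$
*The lower bound remains valid if the faults are perturbations of the argument and can occur only at $L$ positions chosen before the run.*

*Proof* Put $n=\max\{N-2L,0\}$. The upper bound follows from Theorem 3.1 if $n\ge1$, and from $\|u-Tu\|\le2R$ if $n=0$.

For the lower bound we use two mirror images of the shift mapping of Park and Ryu [11], modified by a dead zone as in [24] to deal with randomization. Let $u=0$ and $a=R/\sqrt{n+1}$. Fix $\varepsilon>0$ with $(n+1)\varepsilon<\min\{a,1\}$, and put
$$c=2a-(n+1)\varepsilon,\qquad \psi(\xi)=\operatorname{sign}(\xi)\max\{|\xi|-\varepsilon,0\}.$$
Given orthonormal vectors $\varphi_1,\dots,\varphi_{n+1}$, write $\varphi_j^\pm=\varphi_j$ for $j\le n$ and $\varphi_{n+1}^\pm=\pm\varphi_{n+1}$. Define
$$T_\pm x=\bigl(c-\psi(\langle x,\varphi_{n+1}^\pm\rangle)\bigr)\varphi_1^\pm+\sum_{j=1}^n\psi(\langle x,\varphi_j\rangle)\varphi_{j+1}^\pm.$$
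Both mappings are nonexpansive, since $\psi$ is $1$-Lipschitz. The point $\sum_{j=1}^{n+1}(a-(j-1)\varepsilon)\varphi_j^\pm$ is fixed by $T_\pm$ and has norm at most $R$.

First we show that no point has a small residual for both mappings. Let $d_\pm=\sum_{j=1}^{n+1}\varphi_j^\pm$ and $\xi_j=\langle x,\varphi_j\rangle$. Since $\psi$ is odd,
$$\langle T_\pm x-x,d_\pm\rangle=c\mp\bigl(\psi(\xi_{n+1})+\xi_{n+1}\bigr)+\sum_{j=1}^n\bigl(\psi(\xi_j)-\xi_j\bigr).$$
Add the two identities, and use $|\psi(\xi)-\xi|\le\varepsilon$ and $\|d_\pm\|=\sqrt{n+1}$. We get
$$\|x-T_+x\|+\|x-T_-x\|\ge\frac{2(c-n\varepsilon)}{\sqrt{n+1}},\quad\forall x\in H. \tag{9}$$

Next we choose the vectors $\varphi_j$ for a given method. Consider the auxiliary run in which the $k$th point $w^k$, for $k\le n$, receives the answer
$$c\varphi_1+\sum_{j<k}\psi(\langle w^k,\varphi_j\rangle)\varphi_{j+1}. \tag{10}$$
In this run $w^k$ depends only on the seed and on $\varphi_1,\dots,\varphi_{k-1}$.

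Fix an infinite orthonormal sequence in $H$. By Bessel's inequality, the coefficients of any random vector along this sequence tend to zero pointwise, and hence in probability. We can therefore choose $\varphi_1,\dots,\varphi_{n+1}$ successively, as distinct nonrandom members of the sequence, so that for each $k\le n+1$,
$$\mathbb P\bigl(|\langle w^i,\varphi_k\rangle|\le\varepsilon\text{ for all }i\le\min\{k,n\}\bigr)\ge1-\varepsilon.$$
Let $\Omega$ be the intersection of these events. Then $\mathbb P(\Omega)\ge1-(n+1)\varepsilon$. On $\Omega$, the vector (10) equals both $T_+w^k$ and $T_-w^k$ for all $k\le n$.

Finally, split the remaining $N-n\le2L$ positions into two sets $A_+$ and $A_-$ of at most $L$ elements each. Consider two instances, with true mappings $T_+$ and $T_-$ respectively. In each instance, answer the first $n$ evaluations correctly, answer those in $A_+$ with $T_+$, and answer those in $A_-$ with $T_-$.

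Each instance has at most $L$ faults. These are perturbations of the argument, because $T_+$ and $T_-$ have the same range, namely $\operatorname{span}\{\varphi_1,\dots,\varphi_{n+1}\}$. On $\Omega$ the two runs coincide and return the same point. By (9), in one of the instances the expected residual is at least
$$\bigl(1-(n+1)\varepsilon\bigr)\frac{c-n\varepsilon}{\sqrt{n+1}}.$$
As $\varepsilon\to0$, this tends to $2R/(n+1)$. □

**Remark 3.1** The additive cost is possible because Algorithm 3.1 preserves only the guarantee (4). A deterministic method that recovers the unperturbed iterate $x^n$ itself, despite $L$ faults, needs at least $n(L+1)$ evaluations.

To see this, take $H=\mathbb R$, $u=0$ and $Tx=1+x/2$. The Halpern iterates satisfy $x^0<x^1<\dots<2$. Answer every evaluation correctly. If $N<n(L+1)$, then some $x^k$ with $k<n$ is evaluated at most $L$ times. Add to $T$ a positive tent function with slopes $\pm1/2$, centred at $x^k$, whose support contains no other iterate and no other evaluated point. The new mapping is nonexpansive, fixes $2$, and has a larger $n$th iterate. At most $L$ of the answers are faulty for it, so the method fails for one of the two mappings.

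## 4 The rollback algorithm in normed spaces

We now allow a general norm and small errors in all evaluations. A slower decrease of $\alpha_k$ also gives control of the position of the output, which we need for strong convergence. The first estimate below is a relative error criterion for the resolvent, of the kind used in [25].

**Theorem 4.1** *Let $T:X\to X$ be nonexpansive and let $R=\operatorname{dist}(u,Fix(T))$. Choose an integer $1\le\ell\le n$ and put*
$$\alpha_k=\frac{6}{6+\min\{k,\ell\}},\qquad \lambda=\frac\ell6,\qquad \gamma=\frac13\Bigl(\frac{\ell}{\ell+4}\Bigr)^{n-\ell},\qquad \tau=\frac{6\delta N}{m}.$$
*If at most $L$ evaluations in Algorithm 3.1 are $\delta$-faulty and $N-2L\ge nm$, then*
$$\|\hat x-u+\lambda(\hat x-T\hat x)\|\le\gamma\|\hat x-u\|+\lambda\tau, \tag{11}$$
*and*
$$\|\hat x-u\|\le3R+\frac{\ell\tau}{4},\qquad \|\hat x-T\hat x\|\le\frac{24R}{\ell}+3\tau. \tag{12}$$

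*Proof* Translate so that $u=0$ and take the vectors of Lemma 3.1. For $1\le k\le n$ put
$$t_k=\frac1{\alpha_k},\qquad \Delta_k=y^k-y^{k-1},\qquad \sigma_k=\sum_{i=1}^k\tau_i,\qquad c_k=\frac13\Bigl(\frac{\ell}{\ell+4}\Bigr)^{\max\{k-\ell,0\}}.$$
We show by induction that
$$\|\Delta_k\|\le\frac{c_k}{t_k}\|y^{k-1}\|+\sigma_k. \tag{13}$$
For $k=1$ this follows from (7), since $\|x^1-x^0\|=\|y^0\|/(6t_1)$.

Assume (13) for some $k<n$. Since $\|y^{k-1}\|\le\|y^k\|+\|\Delta_k\|$, we have
$$(t_k-c_k)\|\Delta_k\|\le c_k\|y^k\|+t_k\sigma_k.$$
Also,
$$x^{k+1}-x^k=\Bigl(1-\frac1{t_k}\Bigr)\Delta_k+\Bigl(\frac1{t_k}-\frac1{t_{k+1}}\Bigr)y^k.$$
Using (7) and $t_k-1\le t_k-c_k$, we obtain
$$\|\Delta_{k+1}\|\le\left[\frac{c_k(t_k-1)}{t_k(t_k-c_k)}+\frac1{t_k}-\frac1{t_{k+1}}\right]\|y^k\|+\sigma_{k+1}.$$
It remains to bound the bracket by $c_{k+1}/t_{k+1}$.

If $k<\ell$, then $c_k=c_{k+1}=1/3$ and $t_{k+1}=t_k+1/6$. The required bound is then equivalent to
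$$(t_k-1)\bigl(t_k+\tfrac16\bigr)\le\bigl(t_k-\tfrac12\bigr)\bigl(t_k-\tfrac13\bigr),$$
and the right side exceeds the left by $1/3$. If $k\ge\ell$, then $t_k=t_{k+1}=1+\lambda$, and the bound follows from
$$\frac{t_k-1}{t_k-c_k}\le\frac{\lambda}{\lambda+2/3}=\frac{\ell}{\ell+4}.$$
This proves (13).

Put $r=\hat x+\lambda(\hat x-T\hat x)$. Since $t_n=1+\lambda$ and $(1+\lambda)\hat x=\lambda y^{n-1}$, we have $r=-\lambda\Delta_n$. So (13) with $k=n$ gives (11). In particular, $\|r\|\le\|\hat x\|/3+\lambda\tau$.

For $p\in Fix(T)$, the identity $(1+\lambda)(\hat x-p)=r-p+\lambda(T\hat x-p)$ yields $\|\hat x-p\|\le\|p\|+\|r\|$. Hence $\|\hat x\|\le2R+\|r\|$, and so $\|\hat x\|\le3R+3\lambda\tau/2$. Finally,
$$\lambda\|\hat x-T\hat x\|\le\|\hat x\|+\|r\|\le4R+3\lambda\tau.$$
These are the two estimates in (12). □

**Remark 4.1** (1) Suppose that $S=N-2L\ge1$. For $\ell=n\le S$ and $m=\lfloor S/n\rfloor$, (12) gives
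$$\|\hat x-T\hat x\|\le\frac{24R}{n}+\frac{36\,n\delta N}{S}.$$
For $\delta=0$ and $n=S$ this is $24R/(N-2L)$. By Theorem 3.2, this order cannot be improved uniformly over normed spaces.

(2) We do not claim that the dependence on $\delta$ is optimal. For $L=0$, the bound of [14] is better in this respect. Algorithm 3.1 also has to store its list, whereas (1) stores a single iterate.

## 5 A modified viscosity algorithm

We return to a Hilbert space and a general contraction $f$. The algorithm alternates between two kinds of stages. An odd stage solves the viscosity equation $z=\alpha f(z')+(1-\alpha)Tz$ approximately, where $z'$ is the result of the previous odd stage. An even stage reduces the residual of that approximate solution.

**Algorithm 5.1** (The viscosity algorithm with rollback)

(0) *Initialization:* Let $\{\delta_k\}$ be as in Definition 2.1. Choose integers $1\le K_0<K_1<\cdots$ and $1\le n_i\le K_{i-1}$ such that
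$$n_i\to\infty,\qquad \frac{K_i}{K_{i-1}}\,n_i^2\,\delta_{K_{i-1}}\to0. \tag{14}$$
Choose $z^{-1}=z^0\in H$. The first $K_0$ evaluations are not used.

(1) *Stage $i\ge1$:* Run Algorithm 3.1 on the evaluations numbered $K_{i-1}<k\le K_i$, with the weights of Theorem 4.1 and with
$$n=n_i,\qquad m=\lfloor K_{i-1}/n_i\rfloor,\qquad \delta=\delta_{K_{i-1}}.$$

- (1.1) If $i$ is odd, use $u=f(z^{i-2})$ and $\ell=\lceil\sqrt{n_i}\,\rceil$.
- (1.2) If $i$ is even, use $u=z^{i-1}$ and $\ell=n_i$.

Call the output $z^i$.

(2) *Current approximation:* After $k$ evaluations, report $\bar z^k=z^i$, where $i$ is the largest even index with $K_i\le k$. For $k<K_0$, report $z^0$.

**Theorem 5.1** *Let $T:H\to H$ be nonexpansive and let $f:H\to H$ be a contraction. Suppose that the fault density relative to $\{\delta_k\}$ is at most $\eta$, where*
$$\eta+\limsup_{i\to\infty}\frac{K_{i-1}}{K_i}<\frac12. \tag{15}$$
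*Then the sequences $\{z^i\}$ and $\{\bar z^k\}$ of Algorithm 5.1 converge strongly to the solution $x^*$ of (2). Moreover, $n_i\|z^i-Tz^i\|\to0$ as $i\to\infty$ through even values.*

*Proof* First we check that Theorem 4.1 applies to all late stages. Stage $i$ has $N_i=K_i-K_{i-1}$ evaluations. Since $\{\delta_k\}$ is nonincreasing, the number $L_i$ of those that are $\delta_{K_{i-1}}$-faulty is at most $(\eta+o(1))K_i$. By (15), for all large $i$,
$$N_i-2L_i\ge K_{i-1}\ge n_i\lfloor K_{i-1}/n_i\rfloor.$$
Write $\lambda_i,\gamma_i,\tau^{(i)}$ for the constants of Theorem 4.1 in stage $i$. From $\lfloor K_{i-1}/n_i\rfloor\ge K_{i-1}/(2n_i)$ and (14),
$$n_i\tau^{(i)}\le12\,\frac{K_i}{K_{i-1}}\,n_i^2\,\delta_{K_{i-1}}\to0. \tag{16}$$
Put $d_i=\|z^i-x^*\|$.

Next consider odd $i$. Here $\lambda_i\to\infty$, $\gamma_i\to0$ and, by (16), $\lambda_i\tau^{(i)}\to0$. We have $z^i=J_{\lambda_i}(z^i+\lambda_i(z^i-Tz^i))$. Since $J_{\lambda_i}$ is nonexpansive, (11) gives
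$$\|z^i-J_{\lambda_i}f(z^{i-2})\|\le\gamma_i\bigl(d_i+\|x^*-f(x^*)\|+\rho d_{i-2}\bigr)+\lambda_i\tau^{(i)}.$$
We also have
$$\|J_{\lambda_i}f(z^{i-2})-x^*\|\le\rho d_{i-2}+\|J_{\lambda_i}f(x^*)-x^*\|,$$
and the last term tends to zero by Lemma 1.1. Hence
$$(1-\gamma_i)d_i\le(1+\gamma_i)\rho\,d_{i-2}+o(1).$$
For large odd $i$ this implies $d_i\le\frac{1+\rho}{2}d_{i-2}+o(1)$. Therefore $d_i\to0$ along the odd indices, whatever the early stages have produced.

Finally consider even $i$. Now $\operatorname{dist}(z^{i-1},Fix(T))\le d_{i-1}\to0$. By (12) and (16),
$$\|z^i-z^{i-1}\|\le3d_{i-1}+\tfrac14n_i\tau^{(i)}\to0,\qquad n_i\|z^i-Tz^i\|\le24d_{i-1}+3n_i\tau^{(i)}\to0.$$
This proves both assertions. □

**Corollary 5.1** *Let $T$ and $f$ be as in Theorem 5.1, and let $\{\delta_k\}$ be as in Definition 2.1.*

(a) *The parameters of Algorithm 5.1 can be chosen, depending only on $\{\delta_k\}$, so that $\bar z^k\to x^*$ strongly whenever the fault density is less than $1/2$.*

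(b) *Let $0\le\eta<1/2$ and $0<\theta\le1$, and suppose that $\delta_k=o(k^{-2\theta})$. The sequences $\{K_i\}$ and $\{n_i\}$ can be chosen, depending only on $\eta$ and $\theta$, so that*
$$\bar z^k\to x^*\ \text{strongly}\qquad\text{and}\qquad\|\bar z^k-T\bar z^k\|=o(k^{-\theta})$$
*whenever the fault density is at most $\eta$. The estimate holds for each fixed instance and is not claimed to be uniform.*

*Proof* (a) Take $K_0=2$ and define recursively
$$n_i=\max\bigl\{2,\min\{K_{i-1},\lfloor\delta_{K_{i-1}}^{-1/4}\rfloor\}\bigr\},\qquad K_i=n_iK_{i-1},$$
where the minimum is read as $K_{i-1}$ if $\delta_{K_{i-1}}=0$. Then $n_i\to\infty$ and
$$n_i^3\delta_{K_{i-1}}\le\max\{8\delta_{K_{i-1}},\delta_{K_{i-1}}^{1/4}\}\to0.$$
So (14) holds, and (15) holds for every $\eta<1/2$.

(b) Take an integer $q\ge2$ with $\eta+1/q<1/2$, and put $K_i=q^i$ and $n_i=\lceil K_{i-1}^\theta\rceil$. Then (14) and (15) hold. If the point reported after $k$ evaluations is $z^i$ with $i\ge2$, then $k<K_{i+2}=q^3K_{i-1}$. Thus $n_i\ge(k/q^3)^\theta$, and Theorem 5.1 gives the rate. □

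**Remark 5.1** With $\delta_k=1/\log(k+1)$, part (a) gives a single algorithm that tolerates $p$-summable errors for every finite $p$, together with arbitrary errors on any set of upper density below $1/2$. In particular, it tolerates all summable evaluation errors, including those arising in Theorem 1.1.

Our last result shows that neither restriction in Corollary 5.1(a) can be removed, even on the real line. Its second part is akin to Bakushinskii's theorem [26] on regularization without knowledge of the noise level.

**Theorem 5.2** *Consider nonexpansive mappings $T:\mathbb R\to\mathbb R$ with fixed points, and answers $a^k=T(w^k+v^k)$. For each of the following classes of perturbations, no deterministic method reports a sequence converging to a fixed point of $T$ for all such $T$ and all $\{v^k\}$ in the class:*

(a) *the bounded sequences that vanish outside a set of density $1/2$;*

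(b) *the sequences that tend to zero.*

*Proof* (a) The mappings $T_\pm x=\pm1-x$ have the unique fixed points $\pm1/2$, and $T_\mp x=T_\pm(x\pm2)$. Answer alternately with $T_+$ and $T_-$. This run is admissible for both mappings, and the reported points cannot converge to both fixed points.

(b) Suppose that such a method exists. For $s\in\mathbb R$ let $T_sx=P_{[0,1]}(x+s)$. Then $Fix(T_s)=\{1\}$ for $s>0$ and $Fix(T_s)=\{0\}$ for $s<0$. Put $s_i=(-1)^i/i$, and answer in phases, using $T_{s_i}$ in phase $i$.

If phase $i$ went on forever, the whole run would be a run for $T_{s_i}$ with finitely many nonzero perturbations. Hence, after finitely many and at least one evaluation of this phase, the reported point is within $1/4$ of the fixed point of $T_{s_i}$. At that moment begin phase $i+1$.

The resulting infinite run is a run for $T_0$ with $v^k=s_i$ in phase $i$, so $v^k\to0$. Its reported points are infinitely often at least $3/4$ and infinitely often at most $1/4$. They do not converge, a contradiction. □
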